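# Inverse regression for ridge recovery with adaptive queries: Geometric convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glaws, Constantine, and Cook showed that sliced inverse regression (SIR) and sliced average variance estimation (SAVE) recover the subspace of a ridge function from $N$ evaluations with error $O(N^{-1/2})$ divided by an eigenvalue gap. We improve this rate to $\exp(-cN)$ by placing the evaluations adaptively. Like SIR and SAVE, the method reads only the slice containing each output. It requires some positive order of average smoothness, however small, so the function may be discontinuous or nowhere differentiable. For fixed ridge dimension $n$ and $m$ inputs, accuracy $\varepsilon$ costs $O(m\log(m/\varepsilon))$ evaluations, which is optimal for small $\varepsilon$. We also improve the mean-squared eigenvalue error from $N^{-1}$ to $N^{-1-\alpha/n}$, where $\alpha$ is the smoothness of the slices.

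## 1. Introduction

Dimension reduction makes uncertainty quantification feasible for computer models with many inputs. Two standard tools from regression are SIR [2] and SAVE [3]. Glaws, Constantine, and Cook [1] analyzed both as Monte Carlo methods for *ridge recovery*: finding the column span of $A\in\mathbb R^{m\times n}$ from point queries of $f(x)=g(A^Tx)$. They obtained subspace errors of order $N^{-1/2}$ divided by a spectral gap, and they suggested that other numerical methods might need fewer evaluations. This paper determines how many are needed as the accuracy increases.

Later work on SIR with independent samples sharpened the dependence on the dimensions and the gap $\lambda$. The minimax squared error in regression is of order $nm/(N\lambda)$ [4, 5], so the rate in $N$ is unchanged. Glaws and Constantine [6] replaced Monte Carlo with tensor product quadrature, which suits smooth functions of few variables. When $g$ is continuously differentiable and outputs are exact real numbers, finite differences reach high accuracy by shrinking the step size [7, 8, 9, 10]. They do not apply to rough profiles or to sliced outputs; Tyagi and Cevher [9] list profiles of class $C^r$, $0<r<2$, as an open direction. For two-valued functions, bisection handles special shapes such as half-spaces [11]. The general query methods of De, Mossel, and Neeman [12] and Diakonikolas et al. [13] assume bounded Gaussian surface area and use a number of queries polynomial in $1/\varepsilon$. The method of [13] also tolerates corrupted labels, which we do not consider.

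Our main result, Theorem 3.6, makes the dependence on $1/\varepsilon$ logarithmic. It holds for a larger class, in which slices may have fractal boundaries. The cost is polynomial in $n$, the gap does not enter the rate of decay, and elliptic symmetry of the inputs is not needed. To our knowledge, no faster-than-polynomial rate was known at this generality, even for bounded surface area. We use two things that the analysis in [1] does not: adaptive queries and a weak regularity condition. Theorem 3.8 shows that both are necessary when queries stay in a bounded region.

Several ingredients are known. Gradients of Gaussian smoothings are used in [12, 13], and are combined with bisection in [14]. Windows that narrow along estimated index directions appear in [15]. Our matrix update is Shor's space dilation [16]. The eigenvalue bounds use stratified sampling [17] and Bakhvalov's lower bound technique [18]. The main new ingredient is a counting argument, Lemma 3.4. It shows that a simple search finds informative windows at a fixed fraction of all scales, even near a rough boundary.

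Section 2 recalls the matrices and the results of [1]. Section 3 contains the algorithm, its analysis, and the lower bounds. Section 4 checks the hypotheses on two test problems.

## 2. Inverse regression for deterministic functions

Let $f:\mathbb R^m\to\mathbb R$ be Borel, and let the input $x$ have a known law $\rho$ with mean zero and identity covariance. Partition $\mathbb R$ into $R$ intervals, called slices. The *label* $H(x)\in\{1,\dots,R\}$ is the index of the slice containing $f(x)$. Let $\omega_r>0$ be the probability of label $r$, and let $\mu_r$ and $\Sigma_r$ be the conditional mean and covariance of $x$ given that label. The population matrices are
$$
\mathbf C_{\rm SIR}=\sum_{r=1}^R\omega_r\,\mu_r\mu_r^T,\qquad 
\mathbf C_{\rm SAVE}=\sum_{r=1}^R\omega_r\,(I-\Sigma_r)^2 .
$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, with density $\phi$. Eigenvalues $\lambda_k$ and singular values $\sigma_k$ are in decreasing order. For $m\times n$ matrices with orthonormal columns,
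$$
\operatorname{dist}(A,\hat A)=\|AA^T-\hat A\hat A^T\|=\|\hat A^T(I-AA^T)\|.
$$

Let $\mathbf C$ be either matrix, and let $\hat{\mathbf C}$ be its sample version from $N$ independent draws. Theorems 3.2–3.5 of [1] state that
$$
\mathbb E\big(\lambda_k(\mathbf C)-\lambda_k(\hat{\mathbf C})\big)^2=O(N_{r_{\min}}^{-1}),\qquad
\operatorname{dist}(A,\hat A)=\frac{O(N_{r_{\min}}^{-1/2})}{\lambda_n(\mathbf C)-\lambda_{n+1}(\mathbf C)}, \tag{1}
$$
the latter with high probability. Here $A$ and $\hat A$ hold the leading $n$ eigenvectors, and $N_{r_{\min}}\le N/R$ is the smallest slice count. For ridge recovery, [1] takes the inputs to be independent and elliptically symmetric, which means $\rho=\gamma_m$.

## 3. Ridge recovery

Suppose that $f(x)=g(A^Tx)$, where $A\in\mathbb R^{m\times n}$ has orthonormal columns and $n<m$. Then $H(x)=G(A^Tx)$, where $G$ is the label of $g$. Put $S=\operatorname{colspan}(A)$. We study Problem 2 of [1], using only labels.

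**Problem 1 (Ridge recovery from labels).** Given $\rho$ and $n$, estimate $S$ from $N$ values of $H$. Each query point may depend on earlier answers.

**Assumption 1 (Regularity).** There are $K\ge1$ and $\alpha\in(0,1]$ such that

(a) the law of $A^Tx$ under $\rho$ is at most $K\gamma_n$;

(b) $\gamma_n\{z:G(z+w)\ne G(z)\}\le K|w|^\alpha$ for all $w\in\mathbb R^n$.

**Assumption 2 (Structural dimension).** The number
$$
\tau=\inf_{W,G'}\ \rho\{x:H(x)\ne G'(W^Tx)\}
$$
is positive. The infimum is over $W\in\mathbb R^{m\times(n-1)}$ and Borel functions $G'$.

Assumption 1(a) holds for $\rho=\gamma_m$ and, with some $K$, for every bounded density of compact support. Assumption 2 says that the labels need all $n$ directions. Any positive lower bound may replace $\tau$ in the algorithm and its analysis. The first lemma shows that a gap in (1) implies Assumption 2.

**Lemma 3.1.** *Let $\rho=\gamma_m$, and let $\mathbf C$ be $\mathbf C_{\rm SIR}$ or $\mathbf C_{\rm SAVE}$. Then $\lambda_{n+1}(\mathbf C)=0$. If $\lambda=\lambda_n(\mathbf C)>0$, then $\tau>0$ and $\lambda\le Cn\,\tau\log^2(3/\tau)$ for an absolute constant $C$.*

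*Proof.* The component of $x$ in $S^\perp$ is independent of $A^Tx$. Hence $\mu_r$ and the ranges of $I-\Sigma_r$ and $\mathbf C$ lie in $S$.

Fix $W$ and $G'$, and let $t$ be the probability that $H(x)\neq G'(W^Tx)$. Choose a unit vector $e\in S$ with $W^Te=0$. Then $e^T\mathbf Ce\ge\lambda$. Obtain $x'$ from $x$ by resampling the coordinate along $e$, so that $\mathbb P[H(x)\ne H(x')]\le2t$.

Both $Y_1=e\cdot x$ and $Y_2=(e\cdot x)AA^Tx-e$ have conditional mean zero given $x'$. For any function $\psi$ of the label and any $p\ge4$, Hölder's inequality gives
$$
\mathbb E[\psi(H(x))\cdot Y_i]=\mathbb E\big[(\psi(H(x))-\psi(H(x')))\cdot Y_i\big]\le2\|\psi(H)\|_{L^p}\|Y_i\|_{L^p}(2t)^{1-2/p}.
$$
We have $e^T\mathbf C_{\rm SIR}e=\mathbb E[(e\cdot\mu_H)Y_1]$. Since $(\Sigma_r-I)e=\mathbb E[Y_2|H=r]-(e\cdot\mu_r)\mu_r$, we also have
$$
e^T\mathbf C_{\rm SAVE}e\le2\,\mathbb E\big[\mathbb E[Y_2|H]\cdot Y_2\big]+2\,\mathbb E\big[|\mu_H|^2(e\cdot\mu_H)Y_1\big].
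$$
For each of these three expectations, Jensen's inequality and Gaussian moment bounds show that the product of the $L^p$ norms is at most $Cnp^2$. Taking the infimum gives $\lambda\le Cnp^2\tau^{1-2/p}$. Thus $\tau>0$, and $p=4+\log(1/\tau)$ gives the claim. ∎

The second lemma shows that Assumption 1(b) is weak. It covers every profile that is Hölder continuous, has bounded variation, or belongs to a Sobolev space of positive order.

**Lemma 3.2.** *Suppose $\int\min\{1,|g(z+w)-g(z)|\}\,d\gamma_n(z)\le K_0|w|^{2\alpha}$ for all $w$. Then, for almost every choice of slice boundaries, Assumption 1(b) holds with some $K$.*

*Proof.* The distribution function of $g$ under $\gamma_n$ is differentiable almost everywhere. So, for almost all boundaries, there is $K_1$ such that $g(z)$ lies within $t$ of a boundary with probability at most $K_1t$, for every $t>0$. Outside this event, a change of label requires $|g(z+w)-g(z)|\ge t$. For $|w|\le1$, take $t=|w|^\alpha$ and apply Markov's inequality. The case $|w|>1$ is trivial. ∎

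### 3.1. Dilated SIR for ridge recovery

The algorithm maintains two points with different labels and a matrix $D$. It samples from small Gaussian windows shaped by $D^{-1}$. When the labels are nearly constant around each of the two points, it computes a slice mean, as in SIR, and dilates $D$ along that mean. Eventually $D$ has $n$ singular values far larger than its norm on $S^\perp$.

Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability $\beta\in(0,1)$. We write $C_\alpha$ for constants depending only on $\alpha$. With sufficiently large absolute constants $C_1,C_2,C_3$, chosen in that order, set
$$
\begin{gathered}
\nu=\lceil C_1\alpha^{-1}n^2\log(2n)\rceil,\qquad M=\lceil C_2\log(2n/\alpha)\rceil,\qquad T=\lceil4\alpha^{-1}\log_2(4M+1)\rceil,\\
U=9nT\nu,\qquad \eta=(4U)^{-1/2},\qquad \ell_*=2\sqrt{n+M},\qquad s=2^{-T-1}/\ell_*,\\
M'=\lceil C_3(m+M)(\eta s)^{-2}\rceil,\qquad L=\Big\lceil C_\alpha\log\frac{2mK}{\tau\varepsilon\beta}\Big\rceil,\qquad \delta_j=2^{-L-Tj}.
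\end{gathered}
$$
Since $T$ grows only logarithmically in $M$, we can choose $C_2$ so that
$$
M\ge4,\qquad 3(3/4)^M\le 1/(2U\nu). \tag{2}
$$
Each of $\nu,U,1/\eta,1/s$ is at most $C_\alpha n^4$. We take the constant in $L$ large enough that $2^{\alpha L}$ exceeds the fixed powers of these quantities and of $2mK/(\tau\varepsilon\beta)$ that occur below.

To *bisect* a pair $(a,b)$ with $H(a)\ne H(b)$, query its midpoint. The midpoint replaces $b$ if its label differs from $H(a)$, and replaces $a$ otherwise. Below, every $\zeta$ is a fresh draw from $\gamma_m$, and every $t_i$ is a fresh uniform draw from $[0,1]$.

**Algorithm 1 (Dilated sliced inverse regression).**

**Given:** $\rho$, $n$, the parameters above, and query access to $H$.

Set $D=I_m$. While $\sigma_n(D)<2^{4L}$, perform the following *round*.

1. Let $W$ hold the leading $n-1$ right singular vectors of $D$. In a *trial*, draw $a^\circ\sim\rho$, draw $b^\circ$ from $\rho$ conditioned on $W^Tx=W^Ta^\circ$, and query
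$$a=a^\circ+\delta_0\zeta_0,\qquad b=b^\circ+\delta_0\zeta_0,$$
with the same $\zeta_0$ in both. Repeat until $H(a)\ne H(b)$. Then bisect $6L$ times.
2. For $j=1,2,\dots$, perform *step* $j$ below, until the round has made $L$ dilations.
   - For each center $\bar x\in\{a,b\}$, query $M$ points $\bar x+\delta_jD^{-1}\zeta$.
   - *Move.* If some point has a different label from its center, take the first such point. Replace $a$ by its center and $b$ by the point.
   - *Dilation.* Otherwise, compute
$$
\hat\mu=\frac1{M'}\sum_{i=1}^{M'}\mathbf 1\big\{H\big(a+t_i(b-a)+\delta_jD^{-1}\zeta_i\big)=H(b)\big\}\,\zeta_i .
$$
Let $e=\hat\mu/|\hat\mu|$, or any unit vector if $\hat\mu=0$. Replace $D$ by $(I+ee^T)D$, and bisect $T+2$ times.

**Return** the matrix $\hat A$ of the leading $n$ right singular vectors of $D$.

The analysis uses the further notation
$$
J=\nu L,\qquad \kappa=2^{-TJ},\qquad \theta=\kappa s/4,\qquad F=A^TD^{-1},\qquad \Gamma=FF^T .
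$$
Call a dilation *good* if, with $F$ evaluated just before it, some $u\in\mathbb R^n$ satisfies
$$
|e-F^Tu|\le\eta,\qquad \theta|u|\le1/2. \tag{3}
$$

**Lemma 3.3.** *Let a dilation change $D,\Gamma$ to $D',\Gamma'$. Then $\Gamma/4\preceq\Gamma'\preceq\Gamma$, and $|D'w|\le2|Dw|$ for all $w$. If the dilation is good, then*
$$
|D'w|^2\le(1+3\eta^2)|Dw|^2\quad(w\in S^\perp),\qquad \det(\Gamma'+\theta^2I)\le\tfrac58\det(\Gamma+\theta^2I).
$$

*Proof.* The first two claims follow from
$$
\Gamma'=F(I-\tfrac34ee^T)F^T,\qquad |D'w|^2=|Dw|^2+3(e\cdot Dw)^2 .
$$
If $w\in S^\perp$, then $FDw=A^Tw=0$. Hence $|e\cdot Dw|=|(e-F^Tu)\cdot Dw|\le\eta|Dw|$.

The ratio of the determinants is $1-\frac34(Fe)^T(\Gamma+\theta^2I)^{-1}Fe$, and
$$
(Fe)^T(\Gamma+\theta^2I)^{-1}Fe\ge2u\cdot Fe-u^T(\Gamma+\theta^2I)u=1-|e-F^Tu|^2-\theta^2|u|^2\ge\tfrac12 .\qquad∎
$$

In particular, $0\prec\Gamma\preceq I$ throughout. Also $\|D^{-1}\|\le1$, because $D^{-1}$ is a product of contractions.

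The next lemma shows that rounds are short. A move chooses among only $2M$ points, yet it shrinks the scale by $2^{-T}$. By Assumption 1(b), so few choices cannot keep a shrinking pair on opposite sides of a slice boundary for long.

Call a round *typical* if its accepted trial satisfies
$$
|b^\circ-a^\circ|\le2^L,\qquad |A^Ta^\circ|^2\le8nL,\qquad|A^Tb^\circ|^2\le8nL. \tag{4}
$$
At the start of step $j$, take fresh independent variables $t$ uniform on $[0,1]$, $\zeta\sim\gamma_m$, and $z\sim\gamma_n$. Define
$$
Y=A^T(a+t(b-a))+\delta_jF\zeta,\qquad p_j=\mathbb P\big[G(Y)\ne G(Y+\delta_j\kappa z)\ \big|\ \text{history}\big]. \tag{5}
$$

**Lemma 3.4.** *Condition on the history before a round. Each trial succeeds with probability at least $\tau/2$, and the round is atypical with probability at most $8(m+K)4^{-L}/\tau$. Moreover, for $j\le J$,*
$$
\mathbb P[\text{typical, step }J\text{ is performed}]\le2^{-4L},\qquad
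\mathbb E\big[p_j\mathbf 1\{\text{typical, step }j\text{ is performed}\}\big]\le2^{-4L}. \tag{6}
$$

*Proof.* **One trial.** Let $\pi_r=\mathbb P[H(x)=r\mid W^Tx]$. Then
$$
\mathbb P[H(a^\circ)\ne H(b^\circ)]=\mathbb E\Big[1-\sum_r\pi_r^2\Big]\ge\mathbb E\big[1-\max_r\pi_r\big]\ge\tau .
$$
Both points have law $\rho$. By Assumption 1, the shift $\delta_0\zeta_0$ changes each label with probability at most $K^2(\sqrt n\,\delta_0)^\alpha\le\tau/4$. So a trial succeeds with probability at least $\tau/2$.

Consider the experiment that makes a single trial and continues the round only if the trial succeeds. Conditioned on success, it has the law of the accepted trial and the rest of the round. We work in this experiment and multiply all bounds by $2/\tau$.

Since $\mathbb E|b^\circ-a^\circ|^2\le4m$, the first condition in (4) fails with probability at most $4m4^{-L}$. Since $\int\exp(|z|^2/4)\,d\gamma_n=2^{n/2}$, each of the others fails with probability at most $K2^{n/2}\exp(-2nL)\le K4^{-L}$. This proves the claim about atypical rounds.

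Now fix $a^\circ,b^\circ$ satisfying (4). The vector $\xi=A^T\zeta_0$ has law $\gamma_n$.

**Records.** By a volume bound, the set $\{X:I/8\preceq X\preceq I\}$ has a $1/(16n)$-net in operator norm with at most $(33n)^{n^2}$ elements. Add $I/(16n)$ to each element and call the result $\mathcal N$. Every $X$ in the set then has some $X'\in\mathcal N$ with $X\preceq X'\preceq(1+1/n)X$.

We use $\mathcal N$ to track a matrix $\tilde\Gamma$ satisfying
$$
\Gamma\preceq\tilde\Gamma\preceq(1+1/n)\Gamma. \tag{7}
$$
Start the round with $\tilde\Gamma=\Gamma$. After a dilation, Lemma 3.3 and (7) show that $X=\tilde\Gamma^{-1/2}\Gamma'\tilde\Gamma^{-1/2}$ lies between $I/8$ and $I$. Choose $X'\in\mathcal N$ as above by a fixed rule, and replace $\tilde\Gamma$ by $\tilde\Gamma^{1/2}X'\tilde\Gamma^{1/2}$. This preserves (7). It follows from (7) that $\tilde\Gamma\preceq 2I$, and that the density of $N(0,\Gamma)$ is at most $(1+1/n)^{n/2}\le2$ times that of $N(0,\tilde\Gamma)$.

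The *record* of the first $j$ steps lists:

- the outcome of every bisection, including the initial $6L$;
- whether each step was a move or a dilation;
- which endpoint was the center at each move;
- the element of $\mathcal N$ chosen at each dilation.

Give a record $\mathfrak r$ the weight $\operatorname{wt}(\mathfrak r)=(2M)^{\#\text{moves}}$. A round has at most $L$ dilations, so the records of any fixed length $j\le J$ have total weight at most
$$
2^{6L}\,(4M+1)^J\,\big(2^{T+2}(33n)^{n^2}\big)^L. \tag{8}
$$

If step $i$ is a move, let $Z_i=F\zeta$ for the selected $\zeta$. Given the history, each of the $M$ candidates at a specified center has $F\zeta\sim N(0,\Gamma)$. Hence the conditional law of $Z_i$, restricted to the event of a move at that center, is at most $2M\cdot N(0,\tilde\Gamma)$. The earlier part of the record determines $\tilde\Gamma$. Taking conditional expectations from the last step backward, and bounding indicators at dilations by one, gives
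$$
\mathbb E\big[\mathbf 1\{\text{record}=\mathfrak r\}\,\varphi(\xi,(Z_i))\big]\le\operatorname{wt}(\mathfrak r)\,\mathbb E\,\varphi(\xi,(\tilde Z_i)) \tag{9}
$$
for every Borel $\varphi\ge0$. On the right, $\xi$ and the $\tilde Z_i$ are *independent* centered Gaussians, and $\mathfrak r$ prescribes the covariances of the $\tilde Z_i$.

**One record.** Fix a record of length $J$. By induction over the steps, the final pair satisfies
$$
A^Ta=\delta_0\xi+y_0+V,\qquad V=\sum_{\text{moves }i}c_i\delta_iZ_i,\qquad A^T(b-a)=w .
$$
The record determines the point $y_0\in[A^Ta^\circ,A^Tb^\circ]$ and the numbers $c_i\in[0,1]$. If the last move was at step $i$, then $w=2^{-(T+2)(J-i)}\delta_iZ_i$. If there was no move, then $w$ is deterministic and $|w|\le\delta_J$.

Replace each $Z_i$ by $\tilde Z_i$. Then $(V,w)$ is independent of $\xi$, the vector $V$ is centered Gaussian with covariance at most $I/16$, and $\mathbb E|w|^2\le2n2^{-2TJ}$.

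Because $\delta_0^2\le1/2$, the density of $y+\delta_0\xi$ is at most $\delta_0^{-n}\exp(|y|^2)\,\phi$ for each fixed $y$. Apply Assumption 1(b) conditionally on $(V,w)$, and then the Cauchy–Schwarz inequality with $\mathbb E\exp(4|V|^2)\le2^{n/2}$. Using $|y_0|^2\le8nL$ and $K\le2^L$, we get
$$
\begin{aligned}
\mathbb P\big[G(\delta_0\xi+y_0+V)\ne G(\delta_0\xi+y_0+V+w)\big]
&\le K\delta_0^{-n}\exp(2|y_0|^2)\,\mathbb E\big[\exp(2|V|^2)|w|^\alpha\big]\\
&\le2^{26nL}\sqrt{2n}\;2^{-\alpha TJ}.
\end{aligned}\tag{10}
$$

**Summation.** If step $J$ is performed, the resulting pair has different labels. By (9), the probability in (6) is therefore at most $2/\tau$ times the product of (8) and (10).

For the expectation in (6), use records of length $j-1$ and fix $t$. Treat $F\zeta$ in (5) as one more increment $Z_j$, which costs a factor $2$ in (9). Take $w=\delta_j\kappa z$. The hypotheses used in (10) hold again.

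Both quantities in (6) are thus at most $4/\tau$ times the product of (8) and (10). By the choice of $T$, we have $(4M+1)^J\le2^{\alpha TJ/4}$. The other factors, apart from $2^{-\alpha TJ}$, have product at most $2^{L(T+Cn^2\log 2n)}$ for an absolute $C$. This is at most $2^{\alpha TJ/4}$ by the choice of $C_1$. The result is at most $2^{-\alpha TJ/2}\le2^{-4L}$, since $\alpha T\ge8$. ∎

Next we show that few dilations fail to be good.

**Lemma 3.5.** *With probability at least $1-2^{1-L}$, each of the first $U$ rounds that is begun has fewer than $J$ steps, and at most $2L$ dilations in these rounds are not good.*

*Proof.* Let $\mathcal E$ be the event that all these rounds are typical, have fewer than $J$ steps, and satisfy $\sqrt{p_j}\le\eta s/4$ at every step. By Lemma 3.4 and Markov's inequality,
$$
\mathbb P[\mathcal E^c]\le U\big(8(m+K)4^{-L}/\tau+2^{-4L}+16J(\eta s)^{-2}2^{-4L}\big)\le2^{-L}.
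$$

After step $j$ of a round, put $\ell_j=|\Gamma^{-1/2}A^T(b-a)|/\delta_j$, and define $\ell_0$ likewise before step 1. The matrix $\Gamma^{-1/2}F$ has orthonormal rows, and $A^T=FD$. We obtain three facts.

- In a typical round, $\ell_0\le1$. Indeed, $W^T(b^\circ-a^\circ)=0$, so $|D(b^\circ-a^\circ)|\le\sigma_n(D)2^L\le2^{5L}$ before the $6L$ bisections.
- After a move, $\ell_j$ is the norm of one of $2M$ fresh standard Gaussian vectors in $\mathbb R^n$.
- After a dilation, $\ell_j\le2\cdot2^{-T-2}\cdot2^T\ell_{j-1}=\ell_{j-1}/2$.

Given the history before step $j$, let $q_j$ be the larger of the two probabilities $\mathbb P[H(\bar x+\delta_jD^{-1}\zeta)\ne H(\bar x)]$, $\bar x\in\{a,b\}$. Let $\mu$ be the conditional mean of a summand in $\hat\mu$. We claim that a dilation is good if
$$
q_j\le\tfrac14,\qquad|\hat\mu-\mu|\le\eta s/4,\qquad\ell_{j-1}\le\ell_*,\qquad\sqrt{p_j}\le\eta s/4. \tag{11}
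$$

To prove this, let $\chi=\mathbf 1\{G=H(b)\}$. For $k\in\{0,\kappa\}$, define
$$
P_k(y)=\mathbb E\,\chi\big(y+\delta_j(F\zeta+kz)\big),\qquad v_k=\delta_j\int_0^1\nabla P_k\big(A^T(a+t(b-a))\big)\,dt .
$$
The functions $P_k$ are smooth because $\Gamma\succ0$. Differentiating the Gaussian densities of $\zeta$ and $z$ with respect to their means gives
$$
\mathbb E[\chi(Y+\delta_jkz)\,\zeta]=F^Tv_k,\qquad \mathbb E[\chi(Y+\delta_jkz)\,z]=kv_k .
$$
So $\mu=F^Tv_0$. The Cauchy–Schwarz inequality, applied in each unit direction, gives $|v_\kappa|\le1/\kappa$ and $|\mu-F^Tv_\kappa|\le\sqrt{p_j}$. Since $q_j\le1/4$ and $H(a)\ne H(b)$,
$$
\tfrac12\le P_0(A^Tb)-P_0(A^Ta)=v_0\cdot A^T(b-a)/\delta_j\le|\Gamma^{1/2}v_0|\,2^T\ell_{j-1}=|\mu|\,2^T\ell_{j-1}.
$$
Therefore $|\mu|\ge s$ and $|\hat\mu|\ge s/2$. The vector $u=v_\kappa/|\hat\mu|$ satisfies (3), which proves the claim.

It remains to count failures of (11). Give each step a score $X$. For a move, let $X=\lceil\log_2\max\{1,\ell_j/\ell_*\}\rceil$. For a dilation, let $X=1$ if one of the first two conditions in (11) fails, and $X=0$ otherwise. Each dilation at least halves $\ell_j$. Hence a move with score $X$ is followed, before the next move, by at most $X$ dilations violating the third condition. On $\mathcal E$, the number of dilations that are not good is therefore at most the total score of the algorithm's first $UJ$ steps.

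There are three contributions to $\mathbb E[2^X-1\mid\text{history}]$.

- For a move, $2^X-1\le2\exp((\ell_j^2-\ell_*^2)/4)$. Moves contribute at most $4M2^{n/2}\exp(-n-M)\le(3/4)^M$.
- If $q_j>1/4$, the step is a dilation with probability at most $(3/4)^M$.
- Every unit projection of a summand in $\hat\mu$ is dominated in absolute value by a standard Gaussian. The sub-Gaussian Hoeffding inequality and a $1/2$-net of the sphere [19, Sections 2.6 and 4.2] give $\mathbb P[|\hat\mu-\mu|>h]\le2\cdot5^m\exp(-cM'h^2)$ for an absolute $c>0$. At $h=\eta s/4$, this is at most $(3/4)^M$ by the choice of $C_3$.

By (2), $\mathbb E\,2^{\sum X}\le(1+1/(2U\nu))^{UJ}\le2^L$. Hence $\mathbb P[\sum X>2L]\le2^{-L}$. ∎

We can now prove the main result.

**Theorem 3.6.** *Let Assumptions 1 and 2 hold, and put $N_0=C_\alpha n^4\tau^{-1}\log(2/\beta)$. With probability at least $1-\beta$, Algorithm 1 stops after at most*
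$$
N=N_0+C_\alpha\,n^8\,m\,\log\frac{2mK}{\tau\varepsilon\beta} \tag{12}
$$
*queries and returns $\hat A$ with $\operatorname{dist}(A,\hat A)\le\varepsilon$. On the same event, there are at most $N_0$ trials, and every query lies within $\varepsilon$ of the segment $[a^\circ,b^\circ]$ of some trial.*

*Proof.* Work on the event of Lemma 3.5. The quantity $\det(\Gamma+\theta^2I)$ starts below $2^n$, never increases, and is always at least $\theta^{2n}$. The choice of $L$ gives $\log_2(2/\theta^2)\le4TJ$. By Lemma 3.3, the number of good dilations is at most
$$
\frac{n\log_2(2/\theta^2)}{\log_2(8/5)}\le6nTJ .
$$
Completing $U$ rounds would give at least $UL-2L=9nTJ-2L>6nTJ$ good dilations. So the algorithm stops after fewer than $U$ rounds, with $\sigma_n(D)\ge2^{4L}$.

For a unit vector $w\in S^\perp$, Lemma 3.3 gives
$$
2^{4L}|\hat A^Tw|\le|Dw|\le2^{2L}(1+3\eta^2)^{UL/2}\le2^{3L}.
$$
Thus $\operatorname{dist}(A,\hat A)\le2^{-L}\le\varepsilon$.

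We next count queries. Except with probability $\beta/4$, each of the first $U$ rounds has at most $\lceil2\tau^{-1}\log(4U/\beta)\rceil$ trials. The trials then use at most $N_0$ queries. All other queries number at most
$$
UL\,(6+2M\nu+M'+T+2).
$$
Note that $4^T\le4(4M+1)^{8/\alpha}$. Up to factors $C_\alpha\log^{C_\alpha}(3n)$, we therefore have $U\le n^3$, $M\nu\le n^2$, and $M'\le mn^4$. This proves (12).

Finally, by Markov's inequality, all vectors $\zeta$ used in the first $N$ queries have norm at most $2^{L/2}$, except with probability $Nm2^{-L}\le\beta/4$. Since $\|D^{-1}\|\le1$, every query is then within $2^{L/2}\sum_{j\ge0}\delta_j\le2^{1-L/2}\le\varepsilon$ of its trial's segment. The total failure probability is at most $2^{1-L}+\beta/2\le\beta$. ∎

In terms of a budget of $N$ evaluations, the subspace bound in (1) becomes
$$
\operatorname{dist}(A,\hat A)\le\frac{2mK}{\tau\beta}\exp\Big(-\frac{N-N_0}{C_\alpha n^8m}\Big)
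$$
with probability at least $1-\beta$. By Lemma 3.1, the eigenvalue gap affects only the prefactor and the initial cost $N_0$. The number of slices enters only through $K$ and $\tau$. Taking $\beta=\varepsilon$ and halting at the budget (12) shows that the expected error also decays geometrically.

The queries stay where $\rho$ has its mass. Each trial point has law $\rho$, and $N_0$ does not depend on $\varepsilon$. At any fixed confidence level, the queries therefore lie in a ball whose radius does not depend on $\varepsilon$. If $\rho$ has a density with convex support, they lie in that support for small $\varepsilon$.

### 3.2. SIR and SAVE eigenvalues

Once $S$ is known accurately, the integrals in $\mathbf C$ involve only $n$ variables. This improves the eigenvalue bound in (1).

**Theorem 3.7.** *Let $\rho=\gamma_m$, let Assumptions 1 and 2 hold, and let $\mathbf C$ be $\mathbf C_{\rm SIR}$ or $\mathbf C_{\rm SAVE}$. There is a symmetric estimate $\hat{\mathbf C}$ using at most $N$ labels such that, for every $k$,*
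$$
\mathbb E\big(\lambda_k(\mathbf C)-\lambda_k(\hat{\mathbf C})\big)^2\le\mathbb E\|\mathbf C-\hat{\mathbf C}\|_F^2=O(N^{-1-\alpha/n}).
$$
*The constant depends on $m,\alpha,K,\tau$, and $\min_r\omega_r$.*

*Proof.* The first inequality is Weyl's. Run Algorithm 1 with $\varepsilon=\beta=N^{-2/\alpha}$, halting at the budget (12). This costs $O(\log N)$ queries. Our final estimate will be bounded, so failure contributes $O(N^{-2})$. Condition on an output with $\operatorname{dist}(A,\hat A)\le\varepsilon$.

The singular values of $B=A^T\hat A$ lie in $[\sqrt{1-\varepsilon^2},1]$. For large $N$ and $u\sim\gamma_n$, the law of $Bu$ is therefore at most $2\gamma_n$. So $\hat G(u)=H(\hat Au)=G(Bu)$ satisfies Assumption 1(b) with constant $2K$.

We also have $A^Tx=B\hat A^Tx+w$, where $w$ is independent of $\hat A^Tx$ and $\mathbb E|w|^2\le n\varepsilon^2$. Hence $H(x)\ne\hat G(\hat A^Tx)$ with probability $O(N^{-2})$. By the Cauchy–Schwarz inequality, replacing $H(x)$ by $\hat G(\hat A^Tx)$ changes each unnormalized slice moment of degree at most two by $O(N^{-1})$. After this replacement, each moment has the form $\int_{\mathbb R^n}\Psi$, where
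$$
\Psi(u)=q(u)\,\phi(u)\,\mathbf 1\{\hat G(u)=r\}
$$
and $q$ is a known polynomial of degree at most two with bounded coefficients.

For $i\in\mathbb Z^n$ with $|i|\le3\sqrt{\log N}$, split $Q_i=i+[0,1)^n$ into cubes of side $d_i=1/\lceil cN^{1/n}(1+|i|)^{-2}\rceil$. For small $c$ and large $N$, there are at most $N/2$ cubes in all. Query one independent uniform point in each cube, and sum the values of $\Psi$ weighted by volume. The omitted region causes a bias of $O(N^{-1})$. The cubes in $Q_i$ contribute variance at most
$$
\int_{\|w\|_\infty\le d_i}\int_{Q_i}\big(\Psi(u+w)-\Psi(u)\big)^2\,du\,dw\le C\exp(-|i|^2/4)\,d_i^{\,n+\alpha},
$$
by the smoothness of $q\phi$ and the regularity of $\hat G$. Summing over $i$ gives $O(N^{-1-\alpha/n})$.

Substitute the estimated moments into the formula for $\mathbf C$, using the zero matrix if an estimated $\omega_r$ vanishes. Gaussian moment bounds place $\mathbf C$ in a Frobenius ball whose radius depends only on $m$; project the estimate onto that ball. The resulting map is bounded, and it is Lipschitz near the true moments. Its error is thus at most a constant times the moment error. Since $1+\alpha/n\le2$, the theorem follows. ∎

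The same proof applies when $f$ has no ridge structure. Take $n=m$ and $A=\hat A=I$, and omit both Algorithm 1 and Assumption 2. In either case, the perturbation argument of [1] then gives the leading $k$-dimensional eigenspace with error $O(N^{-1/2-\alpha/(2n)})/(\lambda_k-\lambda_{k+1})$ in probability, whenever this gap is positive.

### 3.3. Lower bounds

The next theorem uses functions with values in $\{1,2\}$ and one slice for each value. It therefore also constrains methods that read exact outputs.

**Theorem 3.8.** *Let $\rho=\gamma_m$, and consider any randomized method that makes at most $N$ queries.*

*(a) Fix any two-valued profile. If the method has error at most $\varepsilon$ with probability at least $1/2$ for every $A$, then*
$$N\ge n(m-n)\log_2\frac1{5\varepsilon}-1 .$$

*(b) Let $m=2$ and $n=1$. If the queries are nonadaptive, the same guarantee for half-planes requires $N\ge1/(4\varepsilon)$.*

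*(c) Let $m=2$ and $n=1$, and suppose all queries satisfy $|x|\le\varrho$, where $\varrho\ge1$. There is a ridge function whose SIR gap is at least an absolute positive constant, and on which the error exceeds $1/(6\varrho\sqrt N)$ with probability at least $1/3$.*

*(d) For each $n$ and $\alpha$, there are fixed bounds on $K$, $1/\tau$, and $1/\min_r\omega_r$ under which the worst-case mean-squared error for $\lambda_1(\mathbf C_{\rm SIR})$ is at least $c_{n,\alpha}N^{-1-\alpha/n}$, even if $A$ is known.*

*Proof.* (a) By a volume bound, the operator-norm unit ball of $\mathbb R^{(m-n)\times n}$ contains at least $(5\varepsilon)^{-n(m-n)}$ points at mutual distance at least $5\varepsilon$. The graphs of two such matrices $X,X'$ are subspaces at distance
$$
\|(I+X'X'^T)^{-1/2}(X-X')(I+X^TX)^{-1/2}\|\ge\|X-X'\|/2>2\varepsilon .
$$
With its random seed fixed, the method has at most $2^N$ outputs. Each output is accurate for at most one of these subspaces. Averaging over subspaces and seeds gives (a).

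(b) Take a half-plane through the origin with a uniformly random normal. The $N$ queries divide the circle of normals into at most $2N$ arcs on which all answers are constant. Each output is accurate for a fraction $(2/\pi)\arcsin\varepsilon\le\varepsilon$ of the normals. The average success probability is at most $2N\varepsilon$.

(c) We use random thin strips, as in the testing lower bound of [12]. Let $p(z)=\frac12+\frac14\tanh z$. Independently for each integer $k$, give the interval $[kd,(k+1)d)$ label 2 with probability $p(kd)$, and label 1 otherwise. Choose an angle $\vartheta$ uniformly. Let $A$ have angle $\vartheta$ or $\vartheta+\Delta$ with equal probability, where $\Delta=1/(2\varrho\sqrt N)$.

With the seed fixed, the method's decision tree contains finitely many points. For almost every $\vartheta$, distinct points have distinct projections under both alternatives. As $d\to0$, their labels become independent, with label 2 having probability $p(A^Tx)$.

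The Kullback–Leibler divergence between the two limiting laws of the answers is at most $N\varrho^2\Delta^2/3=1/12$. By Pinsker's inequality, their total variation distance is below $0.21$. No output is within $\Delta/3$ of both lines. By Fatou's lemma, the average probability of an error above $\Delta/3$ has limit inferior at least $0.39$.

Meanwhile, $\int z\mathbf 1\{G=2\}\,d\gamma_1$ converges in probability to $\int zp(z)\,d\gamma_1>0$, and its square is a lower bound for the SIR gap. For small $d$, some realization has both required properties.

(d) Give label 2 to the orthant $[0,\infty)^n$ and to some marked cells of side $1/k$ in the cube $Q=[-t-1,-t)^n$. Give label 1 to the rest. With $v=\int z\mathbf 1\{G=2\}\,d\gamma_n$, we have $\lambda_1(\mathbf C_{\rm SIR})=|v|^2/(\omega_1\omega_2)$.

The orthant alone has conditional covariance $(1-2/\pi)I_n$. It therefore has a positive SAVE gap and, by Lemma 3.1, a positive $\tau$. Fix $t=t(n)$ large. Then marking cells reduces $\tau$ and the $\omega_r$ by at most half, and it keeps $v$ close to a fixed positive multiple of $(1,\dots,1)$. Adding mass at $z\in Q$ changes $\log\lambda_1$ at the rate $2v\cdot z/|v|^2+O(1)\le-1$. So marking one more cell always lowers $\lambda_1$ by at least $ck^{-n}$.

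Take $k=\lceil(16N)^{1/n}\rceil$ and $q=\lceil k^\alpha\rceil$. Form $B=\lfloor k^n/q\rfloor\ge8N/q$ disjoint blocks of $q$ cells. Independently in each block, mark one uniformly chosen cell with probability $1/2$, and no cell otherwise. The marked cells contribute at most $Ck^{-\alpha}\min\{1,k|w|\}\le C|w|^\alpha$ to Assumption 1(b), so $K$ is bounded.

Call a block *open* if fewer than $q/2$ of its cells have been queried and no mark has been found in it. At most $2N/q$ blocks have $q/2$ or more cells queried. A query in an open block finds a mark with conditional probability at most $1/q$. Hence, on average, at least $B-3N/q\ge B/2$ blocks remain open.

Given the answers, the blocks are independent, and each open block is marked with probability between $1/3$ and $1/2$. Projecting $\lambda_1$ onto these independent indicators shows that each open block adds at least $c'k^{-2n}$ to its posterior variance. The average squared error of any estimate is therefore at least $c'Bk^{-2n}/2\ge c_{n,\alpha}N^{-1-\alpha/n}$. ∎

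Part (a) shows that (12) is optimal up to a constant factor when $n,\alpha,K,\tau,\beta$ are fixed and $\varepsilon\le1/(10m)$. Part (b) shows that geometric convergence requires adaptivity. Part (c) shows that, with a gap condition alone and bounded queries, the exponent $1/2$ in (1) cannot be improved in the worst case. The worst-case rate thus passes from polynomial to geometric as soon as $\alpha>0$. Part (d) shows that the SIR rate in Theorem 3.7 is optimal.

## 4. Test problems

We check the hypotheses analytically in two examples. We report no numerical experiments. When $n=1$, the definition of $\tau$ reduces to $\tau=1-\max_r\omega_r$, so Assumption 2 holds whenever $R\ge2$.

### 4.1. One-dimensional quadratic function

Let $f(x)=(A^Tx)^2$ and $\rho=\gamma_m$. This is the first test problem of [1], and SIR fails on it because $\mathbf C_{\rm SIR}=0$. The function $G$ has at most $2(R-1)$ jumps, so Assumption 1 holds with $\alpha=1$ and $K=R$. Algorithm 1 recovers $A$ with $O(m\log(m/\varepsilon))$ labels, although it uses only first moments.

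### 4.2. A nowhere differentiable function

Let $\rho$ be uniform on $[-\sqrt3,\sqrt3]^m$, and let $g(z)=\sum_{k\ge0}2^{-k/2}\cos(2^kz)$ be a Weierstrass function. The inputs are not elliptically symmetric, and $g$ has no derivative for finite differences to estimate. However, $g$ is Hölder continuous of order $1/2$. Lemma 3.2 gives $\alpha=1/4$ for almost every slicing, and Theorem 3.6 again gives geometric convergence.

## 5. Summary and conclusion

With adaptive queries, the slice labels used by SIR and SAVE determine the ridge subspace with error $\exp(-cN)$, and they determine the eigenvalues with mean-squared error $O(N^{-1-\alpha/n})$. Any positive smoothness $\alpha$ of the slices suffices. The lower bounds match the subspace rate and the SIR eigenvalue rate.

We have not optimized the factor $C_\alpha n^8$, and the lower bound is only linear in $n$. The analysis also assumes an exact ridge function whose inputs can be specified to high precision. The best dependence on $n$ and $\alpha$, and the accuracy attainable for approximate ridge functions, remain open.
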